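# Phase transitions of the four-community block model beyond the moment criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricci-Tersenghi, Semerjian and Zdeborová proposed an explicit criterion, involving three moments of the offspring distribution, for the tightness of the Kesten–Stigum (KS) bound in the disassortative model with four communities. Mossel, Sly and Sohn proved one direction and left the other as an open problem. We show that the other direction is false. We compute rigorously the next term in the expansion of the cavity equations. For geometrically distributed degrees it has the unfavourable sign: on an interval of degrees where the criterion predicts a continuous transition, reconstruction is possible below the KS bound and a hybrid-hard phase appears above it. More generally, no finite number of moments can decide tightness. We also prove a monotonicity property of the free-entropy in the degree. It implies that the disassortative four-community stochastic block model has a single critical degree, below which weak recovery beats the KS bound and above which it does not.

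## I. Introduction

In the stochastic block model (SBM), a sparse random graph is drawn from hidden vertex labels, which one then tries to recover. For $q$ symmetric communities the model has an average degree $d$ and a channel eigenvalue $\theta$, and efficient algorithms succeed above the Kesten–Stigum (KS) bound $d\theta^2=1$ [2,3,8]. The bound is called tight if nothing can be inferred below it. The same question arises for reconstruction on the Galton–Watson tree that describes the graph locally.

On trees the bound is tight for $q=2$ and not tight for $q\ge5$ [4,5]. For $q=3,4$ it is tight at large degree [4,5]. It has recently been proved tight on all regular and Poisson trees for $q=3$ [6], and for $q=4$ with $\theta>0$ [7]. The remaining case, $q=4$ with $\theta<0$, is our subject. There the bound is known to fail at small degree [8].

For this case, Ref. [1] expanded the cavity equations around their trivial solution and obtained a coefficient $w$ that depends on three moments of the offspring distribution. It predicted a first order transition when $w>0$ and a continuous one, with a tight KS bound, when $w<0$. Ref. [5] proved that $w>0$ implies non-tightness on trees and listed the converse among its open problems. It also recorded the conjecture that the SBM has a single critical degree (Conjecture 1.3, part III, in the arXiv numbering).

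We first carry the expansion one order further, with rigorous error bounds. The new coefficient $\hat w$ governs the neighbourhood of $w=0$. It is negative for Poisson degrees, but positive for geometric degrees and for a mixture of two Poisson laws. In the last two cases the prediction for $w<0$ fails.

We then show that no further term can repair the criterion. Two offspring laws can share any prescribed number of moments while the KS bound is tight for only one of them.

Finally, we prove that at fixed $d\theta^2$ the maximal free-entropy increases when the degree decreases. This establishes the conjectured existence of a single critical degree for the SBM.

Two limitations should be stated. We do not prove that the critical degree of the SBM equals the predicted value $22.2694\ldots$, only that it is finite and at least this large. For non-Poisson laws, our theorems concern the tree problem and its free-entropy, and we make no claim about finite graphs.

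Section II gives the definitions and results. Section III contains the moment expansions, and Sec. IV a comparison with the Gaussian channel. Section V applies these tools and proves the monotonicity in the degree. One Gaussian inequality is deferred to the Appendix.

## II. Cavity equations and main results

### A. Definitions

Throughout, $-1/3<\theta<0$. In the SBM, $N$ vertices receive independent uniform labels in $\{1,\dots,4\}$. Vertices with labels $\sigma,\tau$ are joined with probability $d(1-\theta+4\theta\delta_{\sigma\tau})/N$. Weak recovery means finding a labelling whose expected agreement with the true one, up to a permutation of labels, stays above $1/4$ by a constant.

In the tree problem, each vertex has $\ell$ children with probability $\tilde p_\ell$, and this law has mean $d$. The root label is uniform, and labels are transmitted by the matrix $\theta\delta_{\sigma\tau}+(1-\theta)/4$. The tree is observed. The corresponding degree law $p$ satisfies $\tilde p_\ell\propto(\ell+1)p_{\ell+1}$. We put
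$$M_j=d^{-j}\sum_\ell \tilde p_\ell\,\ell(\ell-1)\cdots(\ell-j+1),\qquad \lambda=d\theta^2,\qquad \epsilon=1-1/\lambda .$$

The offspring law is *mixed Poisson with weight $W$* if it is Poisson$(dW)$, where $W>0$, $\mathbb EW=1$ and $\mathbb EW^5<\infty$. Then $M_j=\mathbb EW^j$. The SBM corresponds to $W=1$.

### B. Cavity equations and free-entropy functional

Let $v_1,\dots,v_4$ be the vectors of $\{\pm1\}^3$ whose coordinates have product $1$, and let $\Delta$ be their convex hull. A point $x\in\Delta$ encodes the distribution $(1+x\cdot v_\sigma)/4$ on labels.

Let $\mathcal P$ be the set of probability measures on $\Delta$ with mean zero. The *accuracy* of $\mu\in\mathcal P$ is $a(\mu)=\mu(|x|^2)/3$. We call $\mu$ *symmetric* if it is invariant under permutations of the labels. These act by permuting the coordinates and changing an even number of signs.

For $x^1,\dots,x^\ell$ independent with law $\mu$, set
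$$Z_\sigma=\prod_{i\le\ell}(1+\theta x^i\cdot v_\sigma),\qquad Z=\frac14\sum_\sigma Z_\sigma,\qquad z=\frac1{4Z}\sum_\sigma Z_\sigma v_\sigma,\qquad R_\ell=\mathbb E[Z\log Z].$$
With $\psi(y)=(1+y)\log(1+y)-y$, the cavity map and the free-entropy are
$$(\Gamma\mu)(f)=\sum_\ell\tilde p_\ell\,\mathbb E[Zf(z)],\qquad 
\Phi(\mu)=d\sum_\ell\tilde p_\ell\frac{R_{\ell+1}}{\ell+1}-\frac d2\,\mathbb E\,\psi(\theta x^1\cdot x^2). \tag{1}$$
Up to a positive factor, $\Phi$ is the functional of [1]. We write $F=F(d,\theta)=\max_{\mathcal P}\Phi$, which is at least $\Phi(\delta_0)=0$.

Let $\mu_\eta$ put mass $1-\eta$ at $0$ and mass $\eta/4$ at each $v_\sigma$. Then $\Gamma^k\mu_\eta$ is the law of the posterior of the root when each label at depth $k$ is revealed with probability $\eta$. We use the following terms from [1].

- *Reconstruction* is possible if $\lim_k a(\Gamma^k\mu_1)>0$.
- $a_{\rm alg}$ is the limit of $a(\Gamma^k\mu_\eta)$ as $k\to\infty$ and then $\eta\to0$, as in robust reconstruction [12]. Our statements about it hold for both the upper and the lower limits.
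- $a^*$ is the smallest accuracy of a maximizer of $\Phi$.
- The phase is *hard* if $a_{\rm alg}=0<a^*$, and *hybrid-hard* if $0<a_{\rm alg}<a^*$.

Reconstruction is possible exactly when $\Gamma$ has a fixed point other than $\delta_0$, and there is then a symmetric one. Indeed, $\Gamma^k\mu_1$ converges to a symmetric fixed point by the reverse martingale theorem. Conversely, every $\mu\in\mathcal P$ describes a noisy observation of a label, so $a(\Gamma^k\mu)\le a(\Gamma^k\mu_1)$.

We use one external result on graphs.

**Theorem A** ([9, Theorem 1.3]). *For the SBM with $q\ge3$ and $-1/(q-1)<\theta<0$, let $d_{\rm IT}(\theta)=\inf\{d:F(d,\theta)>0\}$, computed with Poisson offspring. Weak recovery is possible for $d>d_{\rm IT}(\theta)$ and impossible for $d<d_{\rm IT}(\theta)$.*

For general $q$, one takes $v_\sigma\in\mathbb R^{q-1}$ with $v_\sigma\cdot v_\tau=q\delta_{\sigma\tau}-1$ and replaces $4$ by $q$. The functional of [9], at its parameter $c=-q\theta/(1-\theta)$, equals $\Phi+\log q+\frac d2\log(1-c/q)$.

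### C. Main results

Define $\beta=d\theta^3/(1-d\theta^3)$, $\gamma=d\theta^4/(1-d\theta^4)$, and
$$w=-\tfrac73M_3+(5\gamma-12\beta)M_2^2, \tag{2}$$
$$\hat w=9M_4+(70\beta+20\gamma)M_2M_3+(45\beta^2+120\beta\gamma-30\gamma^2)M_2^3. \tag{3}$$
The subscript KS denotes the value at $\theta=-1/\sqrt d$, where $\beta=-1/(\sqrt d+1)$ and $\gamma=1/(d-1)$. This value of $\theta$ is admissible when $d>9$.

The coefficient $w_{\rm KS}$ is the one in the criterion of [1]. For a mixed Poisson family it decreases strictly with $d$, and we call its zero $d_{\rm c}$.

#### 1. Failure of the criterion

**Theorem 1.** *Consider a mixed Poisson family with $d_{\rm c}>9$ and $\hat w_{\rm KS}(d_{\rm c})>0$. There is $\delta>0$ such that the following holds for every $d\in(d_{\rm c},d_{\rm c}+\delta)$, although $w_{\rm KS}<0$ there.*

*(a) For $|\epsilon|\le\delta$ we have $F>0$ and $a^*\ge\delta$, and reconstruction is possible. In particular the KS bound is not tight.*

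*(b) $a_{\rm alg}=0$ for $-\delta\le\epsilon<0$, and $a_{\rm alg}\sim\sqrt{\epsilon/|w_{\rm KS}|}$ as $\epsilon\downarrow0$. Thus a hard phase below the KS bound is followed by a hybrid-hard phase above it.*

*The hypothesis holds, with $d_{\rm c}=49/4$, when the degree law $p$ is geometric. It also holds, with the same $d_{\rm c}$, for*
$$\tilde p=\tfrac9{10}\,\mathrm{Poisson}(5d/6)+\tfrac1{10}\,\mathrm{Poisson}(5d/2).$$

The second family satisfies the tail assumption of [5], and the threshold $d^*$ defined there equals $49/4$ for it. It therefore answers the open problem of [5] in the negative, in the generality in which it was posed.

#### 2. The next order of the expansion

**Theorem 2.** *Let $d>9$, $|\epsilon|\le1/10$ and $M_5<\infty$, and write $s=\lambda a$.*

*(a) Every symmetric fixed point with sufficiently small accuracy $a>0$ satisfies*
$$\epsilon+ws^2+\hat ws^3=O(s^4).$$

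*(b) For every sufficiently small $a>0$ there is a symmetric $\mu\in\mathcal P$ of accuracy $a$ with*
$$\Phi(\mu)=\tfrac34\epsilon s^2+\tfrac38ws^4+\tfrac3{10}\hat ws^5+O(s^6).$$

*(c) If $\epsilon<0$ then $a_{\rm alg}=0$. If the offspring law is fixed and $w_{\rm KS}<0$, then $a_{\rm alg}\sim\sqrt{\epsilon/|w_{\rm KS}|}$ as $\epsilon\downarrow0$.*

*In (a) and (b), the constants are uniform when $(d,\theta)$ ranges over a compact set and $M_5$ is bounded.*

For Poisson offspring, $d_{\rm c}=\big((18+\sqrt{226})/7\big)^2\approx22.2694$ and $\hat w_{\rm KS}(d_{\rm c})\approx-1.976$. By (a), for $d$ slightly above $d_{\rm c}$ and $\epsilon\le0$, there is then no non-trivial symmetric fixed point of small accuracy. So the mechanism of Theorem 1 does not operate in the Poisson case.

#### 3. No finite number of moments decides tightness

Let $\pi_\ell=\ell\tilde p_\ell/d$, and let $\kappa=\sup_{y>0}\pi((y,2y])\le1$.

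**Theorem 3.** *(a) There is an absolute constant $c_0>0$ with the following property. For every offspring law of finite mean, reconstruction is impossible if $|\theta|\le1/4$, $d\theta^2\le1$ and $\theta^2\kappa\le c_0$.*

*(b) For every $K$ there are two finitely supported offspring laws of mean $16$ with the same first $K$ moments such that the KS bound is tight for one and not for the other.*

*(c) There is an offspring law for which the KS bound is tight and which has a hybrid-hard phase at a larger value of $d\theta^2$.*

Since $\kappa\le1$, part (a) includes the large degree theorem of [5] for this model, without its assumptions on the offspring law.

#### 4. The true critical degree

**Theorem 4.** *Fix a mixed Poisson family.*

*(a) If $|\theta'|\ge|\theta|$ and $d'\theta'^2\ge d\theta^2$, then $F(d',\theta')\ge F(d,\theta)$. This holds for every $q$. In particular, for the SBM with $q\ge3$, the quantity $\theta^2d_{\rm IT}(\theta)$ is non-increasing in $|\theta|$.*

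*(b) For $q=4$ there is $d_\star\in[9,\infty)$ such that, for $d>9$, one has $F(d,\theta)>0$ for some $\theta$ with $d\theta^2<1$ if and only if $d<d_\star$. Moreover $d_\star\ge d_{\rm c}$, with strict inequality under the hypothesis of Theorem 1.*

*(c) Consider the four-community SBM, and take $d_\star$ for $W=1$. If $d\ge d_\star$, weak recovery is impossible whenever $d\theta^2<1$. If $9<d<d_\star$, it is possible for some $\theta$ with $d\theta^2<1$. As $d\uparrow d_{\rm c}$, it is possible with*
$$1-d\theta^2=\Big(\frac{25}{216}-o(1)\Big)\frac{w_{\rm KS}^3}{\hat w_{\rm KS}^2}>3.6\cdot10^{-6}\,(d_{\rm c}-d)^3 .$$

Part (c) proves the conjecture of a single critical degree on the whole range $d>9$ where the KS point is admissible. The exponent $3$ is the one predicted in [1].

## III. Moment expansions

The method refines the expansions of [1,4,5]. Using the free-entropy of a trial measure to produce a fixed point goes back to [10]; see also [11].

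### A. Properties of the free-entropy

Adding a child with message $x$ multiplies $Z$ by $1+\theta x\cdot z$. The new value of $Z\log Z$ is therefore $Z\psi(\theta x\cdot z)$, plus the old value, plus a term linear in $x$. Hence $0\le R_{\ell+1}-R_\ell\le C$.

It follows that $\Phi/d$ is jointly continuous in $\mu$ (weakly), in $\theta$, and in $\tilde p$ (in total variation). The same observation gives the derivative in a direction $h=\mu'-\mu$:
$$D\Phi(\mu)[h]=d\iint\psi(\theta x\cdot z)\,h(\mathrm dx)\,(\Gamma\mu-\mu)(\mathrm dz). \tag{4}$$

Write $h_k=\int x^{\otimes k}\,\mathrm dh$. Since $\theta<0$ and $|\theta x\cdot z|<1$, the choice $h=\Gamma\mu-\mu$ gives
$$D\Phi(\mu)[h]=d\sum_{k\ge2}\frac{|\theta|^k}{k(k-1)}\,|h_k|^2. \tag{5}$$
At a maximizer this derivative is non-positive, so all moments of $h$ vanish. Thus **every maximizer is a fixed point, and $F>0$ implies reconstruction.**

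### B. The algebra of messages

For $x\in\Delta$ and $y$ in the interior of $\Delta$, we have
$$(1+x\cdot v_\sigma)(1+y\cdot v_\sigma)=(1+x\cdot y)\big(1+(x\oplus y)\cdot v_\sigma\big),\qquad x\oplus y=x+\frac{C(x)y}{1+x\cdot y}.$$
Here $C_{ii}=1-x_i^2$, and $C_{ij}=x_k-x_ix_j$ for $\{i,j,k\}=\{1,2,3\}$.

For linear functionals on smooth functions, define
$$(\nu\nu')(f)=(\nu\otimes\nu')\big[(1+x\cdot y)f(x\oplus y)\big].$$
This product is commutative and associative, because it represents multiplication of likelihoods. Its unit is $\delta_0$, which we write as $1$, and it preserves $\mathcal P$.

We write $\nu=O(\delta)$ if $|\nu(f)|\le C\delta\|f\|_{C^k}$ for a fixed $k$. The expression in brackets is smooth for $x\in\Delta$ and $y$ in a compact subset of the interior, such as $\theta\Delta$. Consequently these bounds multiply, and they are preserved under multiplication by a probability measure on $\Delta$.

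Let $u$ be the law of $\theta x$ under $\mu$, minus $1$, and put $U=du$. Then $U=O(a)$ and $\Gamma\mu=\sum_\ell\tilde p_\ell(1+u)^\ell$. We have the identity
$$(1+u)^\ell=\sum_{j\le J}\binom\ell j u^j+u^{J+1}\sum_{i=0}^{\ell-J-1}\binom{\ell-1-i}{J}(1+u)^i. \tag{6}$$
In the last sum the $(1+u)^i$ are probability measures, and the coefficients add up to $\binom\ell{J+1}$. Therefore
$$\Gamma\mu=\sum_{j\le J}\frac{M_j}{j!}U^j+O(a^{J+1}),\qquad J\le4. \tag{7}$$

Next define the pairing
$$\langle\nu,\nu'\rangle=(\nu\otimes\nu')[\psi(y\cdot z)]=\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}\,\nu_k\cdot\nu'_k .$$
If $\nu_1,\dots,\nu_j$ annihilate affine functions, then
$$[\nu_1\cdots\nu_j]:=\langle\nu_1,\nu_2\cdots\nu_j\rangle$$
is symmetric in its factors. Indeed, by Sec. III A it equals $\nu_1\otimes\dots\otimes\nu_j$ applied to $Z\log Z$, with $y^i$ in place of $\theta x^i$.

Integrating (4) along the segment from $\delta_0$ to $\mu$ and using (7) gives
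$$\Phi(\mu)=\sum_{j=1}^4\frac{M_j}{(j+1)!}[U^{j+1}]-\frac12\langle U,\mu\rangle+O(a^6). \tag{8}$$

### C. The coefficients

Let $e(f)=\frac12\sum_i\partial_i^2f(0)$. The formula for $x\oplus y$ shows that $(e\nu)(f)=\nu(Gf)$, where $Gf=\frac12\operatorname{tr}(C^2\nabla^2f)$. Put
$$A=|x|^2,\qquad T=x_1x_2x_3,\qquad P=\sum_{i<j}x_i^2x_j^2 .$$
Direct calculation gives
$$(C^2)_{12}=2x_3-x_1x_2-2x_3(x_1^2+x_2^2)+Ax_1x_2,\qquad |Cx|^2=A(1-A)^2+12T(1-A)+4P.$$
We have $GA=\operatorname{tr}C^2$, $GT=\sum_{\rm cyc}x_3(C^2)_{12}$ and $G(A^2)=2A\,GA+4|Cx|^2$. Hence
$$\begin{aligned}GA&=3-12T+A^2,\\ GT&=2A-3T-4P+3AT,\\ G(A^2)&=10A+48T-8A^2+16P-72AT+6A^3.\end{aligned} \tag{9}$$

The functional $e^2$ has order four. On quartic polynomials it equals twice the standard Gaussian expectation, so $e^2(P)=6$. Iterating (9) yields:

| | $A$ | $T$ | $A^2$ |
|---|---|---|---|
| $e$ | $3$ | $0$ | $0$ |
| $e^2$ | $0$ | $6$ | $30$ |
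| $e^3$ | $-42$ | $-42$ | $144$ |
| $e^4$ | $648$ | | |

By symmetry, $e^2(A)=0$ means that $e^2$ vanishes in every degree other than $3$ and $4$. This is the special feature of $q=4$.

Let $\hat g$ be the functional supported at $0$ that equals $\beta e^2/2$ in degree $3$, equals $\gamma e^2/2$ in degree $4$, and vanishes in the other degrees. Then $\hat g(T)=3\beta$, $\hat g(P)=3\gamma$ and $\hat g(A^2)=15\gamma$. For symmetric $\nu$,
$$\langle e,\nu\rangle=\tfrac12\nu(A),\qquad \langle\hat g,\nu\rangle=-3\beta\,\nu(T)+\tfrac\gamma4\,\nu(A^2).$$
By (9), $(e\hat g)(T)=-9\beta-12\gamma$ and $(e\hat g)(A^2)=144\beta-72\gamma$. Therefore
$$\begin{gathered}{}[e^3]=0,\qquad[e^4]=-21,\qquad[e^5]=324,\\ [e^2\hat g]=-18\beta+\tfrac{15}2\gamma,\qquad [e^3\hat g]=126\beta+36\gamma,\qquad [e\hat g^2]=27\beta^2+72\beta\gamma-18\gamma^2 .\end{gathered}$$
Comparing with (2) and (3), we obtain
$$\tfrac32w=M_2^2[e^2\hat g]+\tfrac16M_3[e^4],\qquad 
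\tfrac32\hat w=\tfrac52M_2^3[e\hat g^2]+\tfrac56M_2M_3[e^3\hat g]+\tfrac1{24}M_4[e^5]. \tag{10}$$

### D. Expansion of the fixed point equation

For symmetric $\mu$, put $n=|\mu(T)|+\mu(A^2)$, so that $9a^2\le n\le Ca$. The second moment matrix of $\mu$ is $aI$, and $T$ is the only cubic monomial that can have non-zero mean. Taylor's formula gives
$$U=se+g,\qquad g=O(n).$$
If $f$ is homogeneous of degree $k\ge3$, then (7) with $J=2$ gives
$$(\Gamma\mu)(f)=d\theta^k\mu(f)+\tfrac12M_2s^2e^2(f)+O(an+a^3). \tag{11}$$

**Proof of Theorem 2(a).** Let $\mu$ be a symmetric fixed point with small $a$. We have $d|\theta|^k<1/2$ for $k\ge3$. Applying (11) to $T$ and $A^2$ gives $n=O(a^2)$. Applying it in degrees $3$ to $6$ then gives
$$g=g_0+O(a^3),\qquad g_0:=M_2s^2\hat g .$$

Pair the equation $\Gamma\mu=\mu$ with $V=se+2g_0$. We have $\mu_k=U_k/(d\theta^k)$, and $1-1/(d\theta^k)$ equals $-1/\beta$ for $k=3$ and $-1/\gamma$ for $k=4$. Thus
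$$\langle V,U-\mu\rangle=\tfrac32\epsilon s^2-M_2s^2[e^2g].$$
Up to $O(a^6)$, the other terms of (7) contribute
$$\begin{aligned}\tfrac12M_2[VU^2]&=M_2s^2[e^2g]+M_2s^2[e^2g_0]+\tfrac52M_2s[eg_0^2],\\ \tfrac16M_3[VU^3]&=\tfrac16M_3\big(s^4[e^4]+5s^3[e^3g_0]\big),\\ \tfrac1{24}M_4[VU^4]&=\tfrac1{24}M_4s^5[e^5].\end{aligned}$$
The two terms in $[e^2g]$ cancel, so no more precise knowledge of $g$ is needed. By (10), the sum is
$$0=\tfrac32s^2(\epsilon+ws^2+\hat ws^3)+O(s^6).\qquad\square$$

### E. Expansion of the free-entropy

**Proof of Theorem 2(b).** Let $b=M_2\lambda^2/(1-d\theta^4)$. Since $M_2\ge1-1/d>8/9$ and $\lambda\ge10/11$, we have $b>3/5$.

Define $\mu$ as follows. With probability $1-3/(5b)$, take $x=0$. Otherwise take $x=\sqrt{5ba}\,\omega$, where $\omega$ has density $1+cT(\omega)$ with respect to the uniform law on the unit sphere. Choose $c=O(\sqrt a)$ so that $\mu(T)=3M_2s^2/(1-d\theta^3)$.

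For small $a$ this is a symmetric element of $\mathcal P$ with accuracy $a$. Its fourth moments are isotropic, with $\mu(A^2)=15ba^2$. Its fifth and sixth moments are $O(a^3)$. Hence $g-g_0=O(a^3)$, and $g-g_0$ vanishes on polynomials of degree at most four.

Up to $O(a^6)$, the terms of (8) are
$$\begin{aligned}\tfrac12\langle U,U-\mu\rangle&=\tfrac34\epsilon s^2-\tfrac14M_2s^2[e^2g_0],\\ \tfrac16M_2[U^3]&=\tfrac12M_2\big(s^2[e^2g_0]+s[eg_0^2]\big),\\ \tfrac1{24}M_3[U^4]&=\tfrac1{24}M_3\big(s^4[e^4]+4s^3[e^3g_0]\big),\\ \tfrac1{120}M_4[U^5]&=\tfrac1{120}M_4s^5[e^5].\end{aligned}$$
Adding them and using (10) gives the claim. $\square$

### F. The branch reached from weak information

**Proof of Theorem 2(c).** For symmetric $\mu$, equations (7) and (9) give
$$a(\Gamma\mu)=s+M_2s\Big(-4d\theta^3\mu(T)+\tfrac13d\theta^4\mu(A^2)\Big)-\tfrac73M_3s^3+O(n^2+a^2n+a^4). \tag{12}$$
In particular $a(\Gamma\mu)=a(\lambda+O(a))$. This proves $a_{\rm alg}=0$ for $\epsilon<0$.

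Now let $\epsilon>0$ be small. Put $\theta_0=-1/\sqrt d$ and $a_0=\sqrt{\epsilon/|w_{\rm KS}|}$, and define
$$y(\mu)=\frac{(\mu(T),\mu(A^2))}{a^2},\qquad y_0=\Big(\frac{3M_2}{1-\theta_0},\frac{15M_2}{1-\theta_0^2}\Big).$$
As long as $a\le2a_0$, equation (11) and $|\theta_0|<1/3$ give
$$|y(\Gamma\mu)-y_0|\le\tfrac12|y(\mu)-y_0|+C\sqrt\epsilon .$$

Start from $\mu_\eta$, for which $a=\eta$ and $|y|=O(1/\eta)$. During the first $\lceil2\log_2(1/\eta)\rceil$ steps, the accuracy grows by a factor at most $1+C\sqrt\epsilon$ per step, so it stays below $\sqrt\eta$. If $\eta$ is small enough, then $|y-y_0|\le C'\sqrt\epsilon$ after these steps.

From then on, while $a\le2a_0$, equation (12) reads
$$a(\Gamma\mu)/a=\lambda+\big(w_{\rm KS}+O(\sqrt\epsilon)\big)a^2 .$$
This ratio is $1+O(\epsilon)$. It exceeds $1$ for $a<(1-C''\sqrt\epsilon)a_0$ and is less than $1$ for $a>(1+C''\sqrt\epsilon)a_0$. By induction the accuracy never exceeds $2a_0$, and all its limit points equal $(1+O(\sqrt\epsilon))a_0$. $\square$

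## IV. Comparison with the Gaussian channel

Gaussian approximations of the recursion were introduced in [4,5]. Here we need an estimate that is uniform in the number of children.

Let $\mathcal N_s\in\mathcal P$ be the law of the posterior mean of $v_\sigma$ given $\sqrt s\,v_\sigma+\xi$, where $\xi$ is standard Gaussian in $\mathbb R^3$. These laws satisfy $\mathcal N_s\mathcal N_{s'}=\mathcal N_{s+s'}$ and, by Itô's formula, $\partial_s\mathcal N_s=e\mathcal N_s$. The Appendix shows that
$$a(\mathcal N_s)\le s-s^3/27\qquad(0\le s\le2). \tag{13}$$

**Proof of Theorem 3(a).** All constants below are absolute, because $t:=|\theta|\le1/4$. Suppose that $\mu$ is a symmetric fixed point with $a>0$. Put $r=t^2a$ and $s_\ell=\ell r$, and define
$$E_1=\sum_\ell\pi_\ell\min(s_\ell,1),\qquad E_2=\sum_\ell\pi_\ell\min(s_\ell,1)^2>0 .$$
We will use $\tilde p_\ell s_\ell=\lambda a\,\pi_\ell$.

*Step 1: the higher moments.* For $f=T$ or $f=A^2$, identity (6) with $J=0$ and $J=1$ gives
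$$|(1+u)^\ell(f)-\ell u(f)|\le Cs_\ell\min(s_\ell,1).$$
Average over $\ell$, and use $d|\theta|^k\le1/4$ for $k=3,4$. This yields $n\le CaE_1$.

*Step 2: replacing the children by Gaussians.* Write $u=re+h$, where $h=O(t^3n)$ and $h(A)=0$. Then
$$(1+u)^\ell-\mathcal N_{s_\ell}=\sum_{i<\ell}\big(h-(\mathcal N_r-1-re)\big)\,m_i,\qquad m_i=(1+u)^i\mathcal N_{(\ell-1-i)r}.$$
Each factor $1+u$ or $\mathcal N_r$ increases the second moment of an element of $\mathcal P$ by at most $Cr$. Hence $m_i(A)\le Cs_\ell$.

The function $z\mapsto(h\delta_z)(A)$ vanishes at $0$ and has $C^2$ norm at most $Ct^3n$. Since $m_i$ has mean zero, $|(hm_i)(A)|\le Ct^3ns_\ell$.

Likewise $G^2A$ vanishes at $0$, since $e^2(A)=0$. Therefore
$$\big|\big((\mathcal N_r-1-re)m_i\big)(A)\big|=\Big|\int_0^r(r-r')(\mathcal N_{r'}m_i)(G^2A)\,\mathrm dr'\Big|\le Cr^2s_\ell\le Ct^3ns_\ell .$$

Let $a_\ell$ be the accuracy of $(1+u)^\ell$. Summing over $i$ and using Step 1, we get
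$$a_\ell\le a(\mathcal N_{s_\ell})+CtE_1s_\ell^2 . \tag{14}$$

*Step 3: the balance at a fixed point.* The equation $a=\sum\tilde p_\ell a_\ell$ and $\lambda\le1$ give $\sum\pi_\ell a_\ell/s_\ell\ge1$. Use (13) and (14) when $s_\ell\le2$, and $a_\ell/s_\ell\le1/2$ otherwise. We obtain
$$E_2\le CtE_1\sum_{\ell:\,s_\ell\le2}\pi_\ell s_\ell . \tag{15}$$

For any $b>0$, the terms with $s_\ell\le b$ in this sum contribute at most $2b\kappa$, by a dyadic decomposition. The remaining terms contribute at most $4E_2/b$. Taking $b=\sqrt{E_2/\kappa}$ bounds the sum by $6\sqrt{\kappa E_2}$.

Since $E_1\le\sqrt{E_2}$, inequality (15) implies $1\le6Ct\sqrt\kappa$. This is impossible if $t^2\kappa\le c_0$ with $c_0$ small. $\square$

## V. Applications

### A. Application 1: failure of the criterion

**Proof of Theorem 1.** At $d=d_{\rm c}$ and $\epsilon=0$, Theorem 2(b) provides measures with $\Phi=\frac3{10}\hat w_{\rm KS}s^5+O(s^6)$. Fix one for which this is positive.

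By continuity, $F$ is bounded below by a positive constant in a neighbourhood of these parameters. Reconstruction follows from Sec. III A. Since $\Phi$ is jointly continuous and vanishes at $\delta_0$, the maximizers stay uniformly away from $\delta_0$. This proves (a). Part (b) is Theorem 2(c).

A geometric degree law has offspring law $\tilde p_\ell=(\ell+1)(1-\rho)^2\rho^\ell$. This is mixed Poisson with a Gamma weight of shape $2$, so $(M_2,M_3,M_4)=(3/2,\,3,\,15/2)$. For the mixture of two Poisson laws, $(M_2,M_3,M_4)=(5/4,\,25/12,\,625/144)$. In both cases
$$M_3/M_2^2=4/3,\qquad M_4/M_2^3=20/9 .$$
At $d=49/4$ we have $\beta=-2/9$ and $\gamma=4/45$. Therefore
$$\frac{w_{\rm KS}}{M_2^2}=-\frac{28}9+\frac49+\frac83=0,\qquad 
\frac{\hat w_{\rm KS}}{M_2^3}=20-\frac{496}{27}-\frac{52}{135}=\frac{56}{45}>0 .\qquad\square$$

### B. Application 2: offspring laws with several scales

For the law $\tilde p=\delta_{16}$, equation (2) gives $w_{\rm KS}=125/256>0$. By Theorem 2(b) and continuity, there are $\theta_1\in(-1/4,0)$ and $\mu\in\mathcal P$ with $\Phi(\mu)>0$ at $\theta_1$. By Sec. III A, $\Phi(\mu)/d$ stays bounded below by a positive constant for all laws close to $\delta_{16}$ in total variation.

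**Proof of Theorem 3(b).** Choose an integer $I\ge1/c_0$, and let $\varrho$ be the uniform law on $\{16\cdot2^i:1\le i\le I\}$. For a large integer $L$, Lagrange interpolation at $L,2L,\dots,(K+1)L$ gives a signed measure $\chi$ on these points such that
$$\varrho(f)-f(16)=\chi(f)\qquad\text{for all polynomials } f \text{ of degree at most } K .$$
The interpolation polynomials are fixed polynomials in $\ell/L$, so $\chi$ has total variation $O(1/L)$.

Write $\chi=\chi^+-\chi^-$. The measures $\varrho+\chi^-$ and $\delta_{16}+\chi^+$ have the same moments of orders $0$ to $K$. Normalize them to probability measures $\pi$ and $\pi'$. Define offspring laws by $\tilde p_\ell=16\pi_\ell/\ell$ and $\tilde p'_\ell=16\pi'_\ell/\ell$ for $\ell\ge16$, with the remaining mass at $0$.

Both laws have mean $16$ and the same first $K$ moments. For the first, $\kappa\le1/I+O(1/L)$, so Theorem 3(a) rules out reconstruction for all $|\theta|\le1/4$ when $L$ is large. The second is within $O(1/L)$ of $\delta_{16}$, so it has reconstruction at $\theta_1$, where $16\theta_1^2<1$. $\square$

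**Proof of Theorem 3(c).** Take $\tilde p=(1-\alpha)\delta_{16}+\alpha\delta_L$, with $\alpha$ small and then $\alpha L$ large. The KS bound is tight by Theorem 3(a), since $d$ is large.

At $\theta=\theta_1$, the functional $\Phi/d$ is uniformly within $O(\alpha)$ of the one for $\delta_{16}$. Hence $a^*$ is bounded below independently of $\alpha$ and $L$. On the other hand, for symmetric $\mu$,
$$a(\Gamma\mu)\le16\theta_1^2a+Ca^2+\alpha,$$
with $C$ independent of $\alpha$ and $L$. Thus $a_{\rm alg}=O(\alpha)<a^*$.

Finally, $\lambda>1$ and $a(\Gamma\mu)=a(\lambda+O(a))$ by (7). Also $a(\Gamma\mu)\ge\theta_1^2a$, by keeping the information from one child only. These two facts give $a_{\rm alg}>0$. $\square$

### C. Application 3: monotonicity in the degree

For mixed Poisson offspring, $\Phi$ extends to finite measures $\nu$ on $\Delta$ with mean zero and arbitrary mass. Let $\xi_\nu$ be $d$ times the image of $\nu$ under $x\mapsto\theta x$.

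For a finite measure $\xi$ with mean zero, let $\mathcal R(\xi)=\mathbb E[Z\log Z]$, where the points $\theta x^i$ in the definition of $Z$ are replaced by a Poisson process of intensity $\xi$. Define $\Gamma\nu$ in the same way, with intensity $W\xi_\nu$. It belongs to $\mathcal P$ whatever the mass of $\nu$. Then
$$\Phi(\nu)=\mathbb E\Big[\frac{\mathcal R(W\xi_\nu)}W\Big]-\frac d2\sum_{k\ge2}\frac{|\theta|^k}{k(k-1)}\,|\nu_k|^2 \tag{16}$$
agrees with (1) on $\mathcal P$. It is weakly continuous on sets of bounded mass, and it is unchanged by adding mass at $0$.

Differentiating a Poisson expectation with respect to its intensity amounts to adding one point. Hence (4) and (5) remain valid for $\nu$.

**Lemma.** *Every such $\nu$ satisfies $\Phi(\nu)\le F$.*

*Proof.* Maximize $\Phi$ over the measures with mean zero and mass at most $\max(1,\nu(\Delta))$. This set is convex and compact, and it contains $\mathcal P$. At a maximizer $\nu^*$, the direction $h=\Gamma\nu^*-\nu^*$ is therefore admissible.

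By (5), $h_k=0$ for all $k\ge2$. Also $h_1=0$. So $h$ is a multiple of $\delta_0$, and $\Phi(\nu^*)=\Phi(\Gamma\nu^*)\le F$. $\square$

**Proof of Theorem 4.** (a) Let $\mu$ maximize $\Phi$ at $(d,\theta)$. Let $\nu$ be $d/d'$ times the image of $\mu$ under $x\mapsto(\theta/\theta')x$. It is supported in $\Delta$, because $0<\theta/\theta'\le1$.

The intensity of $\nu$ at $(d',\theta')$ equals that of $\mu$ at $(d,\theta)$, so the first term of (16) is unchanged. The $k$-th term of the sum, including its prefactor, is multiplied by
$$\frac d{d'}\Big(\frac\theta{\theta'}\Big)^k\le\frac{d\theta^2}{d'\theta'^2}\le1 .$$
By the Lemma, $F(d',\theta')\ge\Phi(\nu)\ge F(d,\theta)$. Nothing in this argument, or in Sec. III A, depends on $q$. The statement on $d_{\rm IT}$ follows from its definition.

(b) Let $\mathcal D=\{d>9:F(d,-1/\sqrt d)>0\}$. By (a), $\mathcal D$ contains every smaller degree above $9$ along with each of its elements. It is open by continuity, and bounded by Theorem 3(a) and Sec. III A. Hence $\mathcal D=(9,d_\star)$ for some finite $d_\star\ge9$.

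If $d\in\mathcal D$, continuity gives $F>0$ at slightly smaller $|\theta|$. If $d\notin\mathcal D$, part (a) gives $F(d,\theta)=0$ whenever $d\theta^2\le1$. For $9<d<d_{\rm c}$ we have $w_{\rm KS}>0$, so $d\in\mathcal D$ by Theorem 2(b). Under the hypothesis of Theorem 1, $d_{\rm c}$ itself belongs to $\mathcal D$.

(c) Let $d\ge d_\star$ and $d\theta^2<1$. Then $\theta^{-2}>d_\star$, so $F(\theta^{-2},\theta)=0$. By (a), $d_{\rm IT}(\theta)\ge\theta^{-2}>d$, and Theorem A rules out weak recovery.

Whenever $F(d,\theta)>0$, continuity gives $d>d_{\rm IT}(\theta)$, so weak recovery is possible. With (b), this settles the case $9<d<d_\star$.

Finally, let $d\uparrow d_{\rm c}$, so that $w_{\rm KS}\downarrow0$ while $\hat w_{\rm KS}$ has a negative limit. Apply Theorem 2(b) with $s=5w_{\rm KS}/(6|\hat w_{\rm KS}|)$ and $\epsilon=O(w_{\rm KS}^3)$. It gives
$$\Phi=\tfrac34s^2\Big(\epsilon+\frac{25}{216}\,\frac{w_{\rm KS}^3}{\hat w_{\rm KS}^2}+O(w_{\rm KS}^4)\Big),$$
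which is positive in the stated range. At $d_{\rm c}$ we have $\mathrm dw_{\rm KS}/\mathrm dd\approx-0.04993$ and $\hat w_{\rm KS}\approx-1.976$, so the coefficient of $(d_{\rm c}-d)^3$ is about $3.69\cdot10^{-6}$. $\square$

## VI. Conclusions

In the disassortative four-community model, the sign of $w$ describes the branch that leaves the trivial fixed point, but it does not decide whether the KS bound is tight. Near $w=0$ the coefficient $\hat w$ can reverse the prediction, and in general no finite set of moments suffices. Hybrid-hard phases occur in this fully symmetric model both with and without a tight KS bound.

For each mixed Poisson family, the free-entropy nevertheless singles out one critical degree $d_\star\ge d_{\rm c}$. The inequality is strict for geometric degrees. Whether it is an equality for Poisson degrees remains open. The negative sign of $\hat w_{\rm KS}(d_{\rm c})$ supports equality, but a proof would also have to exclude fixed points of moderate accuracy.

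## Appendix: The Gaussian inequality

We prove (13), a quantitative form of the inequality $a(\mathcal N_s)<s$ used in [5].

Let $H$ be Gaussian with mean and variance $s$, and put $\tau=\tanh H$, $m=\mathbb E\tau^2$ and $m_2=\mathbb E\tau^4$. We use three standard facts about the binary Gaussian channel [13]:
$$\mathbb E\tau^{2k-1}=\mathbb E\tau^{2k},\qquad m\ge\frac s{1+s},\qquad \frac{\mathrm dm}{\mathrm ds}=1-2m+m_2 .$$

Gaussian integration by parts gives $\mathbb E[H\tau]=s$ and $\mathbb E[H\tau^3]=s(3m-2m_2)$. Both $H/\tau$ and $\tau^2$ increase with $|H|$. Chebyshev's association inequality, under the law weighted by $\tau^2$, therefore gives
$$\mathbb E[H\tau^3]\,\mathbb E\tau^2\ge\mathbb E[H\tau]\,\mathbb E\tau^4,\qquad\text{that is,}\qquad m_2\le\frac{3m^2}{1+2m}.$$
It follows that $(1+2m)\,\mathrm dm/\mathrm ds\le1-m^2\le1$. Integrating, $m+m^2\le s$.

The observation defining $\mathcal N_s$ consists of three binary Gaussian channels, one for each coordinate of $v_\sigma$. Let $\tau_i$ be the posterior mean of coordinate $i$ given its own channel alone. The variables $\tau_i^2$ are independent copies of $\tau^2$. Since the three coordinates have product $1$, the full posterior mean has first coordinate
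$$x_1=\frac{\tau_1+\tau_2\tau_3}{1+\tau_1\tau_2\tau_3}.$$

Put $\alpha_1=\tau_1^2$ and $\alpha_2=\tau_2^2\tau_3^2$. Given the $\tau_i^2$, the product $\tau_1\tau_2\tau_3$ has sign $\pm$ with probability $(1\pm\sqrt{\alpha_1\alpha_2})/2$. Averaging over this sign gives
$$a(\mathcal N_s)=\mathbb E\Big[\alpha_1+\frac{\alpha_2(1-\alpha_1)^2}{1-\alpha_1\alpha_2}\Big]\le m+m^2(1-m)\le s-m^3 .$$
For $s\le2$ we have $m\ge s/3$, which proves (13). $\square$
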